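# The Price of Switching in Multibattery Energy-Aware Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many discharge sessions are needed when $N$ rechargeable batteries share a workload $Q$ and the smallest residual energy is to be maximized. The batteries are identical, start at rest with equal charge, and never reach their upper capacity. The load exceeds what recharging can sustain, so full-rate service is possible only up to a threshold $t_c$, assumed to lie within the horizon. Under the kinetic battery model, if $Q$ exceeds $t_c$ but is below the maximal workload, no optimal policy exists, and coming within $\delta$ of the optimal value takes $(K+o(1))/\delta$ sessions, with $K$ explicit. For $t_c/2\le Q\le t_c$, it takes $\log_\mu\frac{1}{t_c-Q+\sqrt\delta}+O(1)$ sessions, with $\mu$ explicit for every $N$. Both laws fail for models with a completely monotone impulse response of order $t^{-\beta}$, $0<\beta<1$, in which recharging is a reverse current. There, exact optimality just below the threshold takes $\Theta((t_c-Q)^{-\beta/(1-\beta)})$ sessions, and accuracy $\delta$ above it takes $\Theta(\delta^{-1/(1-\beta)})$. The standard diffusion model is the case $\beta=1/2$.**

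***Index Terms*—Chattering, diffusion battery model, energy-aware systems, kinetic battery model, lower bounds, optimal control.**

## I. Introduction

Robots, sensor nodes and electric vehicles often draw on several batteries. A resting battery recovers part of its available charge and can also be recharged, so rotating the load improves performance. Each rotation, however, adds a discharge–recharge cycle, and cycles wear a battery out. Two widely used descriptions of recovery are the kinetic battery model (KBM) [2] and the more detailed diffusion model [3].

Building on their single-battery analysis [4], Wang and Cassandras [1] used the KBM to maximize the minimum residual energy of $N$ batteries after a workload $Q$. They showed that residual energies should be equalized and that optimal policies are far from unique. For two batteries they identified a threshold $t_c$ beyond which the solution chatters. They recommend keeping $Q\le t_c$ and choosing an optimal policy with few switches, but leave open how few are possible.

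Related work maximizes the lifetime of a bank without recharging. That lifetime is bounded by the lifetime of one pooled battery, and fast switching approaches the bound [5], [6]. Planning methods come close to it in simulation with far fewer switches [7]. In general optimal control, rounding a relaxed control gives an error linear in the grid size [8]. Convergence rates for controls of bounded variation are proved in [9], and an exponential rate for Fuller-type problems in [10]. These results say what a switching budget can achieve. We know of no published lower bound for the problem of [1].

In this paper, we prove lower bounds and construct policies that match them. Under the assumptions of Section II (identical, equally charged batteries and an inactive capacity bound), the least number of discharge sessions is as follows.

| Model | Exact optimum, $Q\uparrow t_c$ | Accuracy $\delta\downarrow0$, fixed $t_c<Q<Q_{\max}$ |
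|---|---|---|
| KBM | $\log_\mu\frac1{t_c-Q}+O(1)$ | $(K+o(1))/\delta$ |
| Diffusion | $\Theta\big((t_c-Q)^{-1}\big)$ | $\Theta(\delta^{-2})$ |
| Response of order $t^{-\beta}$ | $\Theta\big((t_c-Q)^{-\beta/(1-\beta)}\big)$ | $\Theta(\delta^{-1/(1-\beta)})$ |

The lower bounds allow fractional rates, idling and simultaneous discharge of several batteries. They show that the advice of [1] is cheap to follow under the KBM, but that near the threshold it is exponentially more expensive under diffusion.

Several ingredients have known origins. Near $t_c$, the KBM resembles the switched server system of [11]. Our cyclic geometric schedule is of the kind used in searching on rays [12], and our reordering of weights is the move-to-front rule [13]. The spacing of sessions above the threshold follows the square-root rule of dispatching theory [14]. For diffusion models we use necklace splitting [15] and a resolvent theorem [16].

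In Section II, the problem is formulated. Properties of near-optimal controls are established in Section III. In Section IV, we determine the number of sessions below and above the threshold, and then for diffusion models. Conclusions are given in Section V.

## II. Problem Statement

Battery $i\in\{1,\dots,N\}$, $N\ge2$, has available charge $r_i$ and bound charge $b_i$. Its discharge and recharge rates $u_i,h_i$ are measurable functions with values in $[0,1]$. The problem of [1] is

$$\max\ \min_i r_i(T)\tag{1}$$

$$\dot r_i=-c_1u_i+k(b_i-r_i),\qquad \dot b_i=c_2h_i-k(b_i-r_i)\tag{2}$$

$$r_i\ge0,\qquad u_ih_i=0,\qquad \sum_iu_i\le1,\qquad\int_0^T\sum_iu_i\,dt=Q\tag{3}$$

where $k>0$. We make three assumptions.

- **A1)** $r_i(0)=b_i(0)=r_0>0$, and the capacity bound $b_i\le B$ of [1] is inactive. It suffices that $B\ge r_0+c_2T$.
- **A2)** $c_1>(N-1)c_2>0$. We write $a=(c_1-(N-1)c_2)/N$.
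- **A3)** The threshold $t_c$ defined below satisfies $t_c<T$.

A policy has *at most $M$ sessions* if there are sets $S_i$, made up of at most $M$ intervals in total, such that $u_i=0$ off $S_i$ and $h_i=0$ on $S_i$, almost everywhere. Let $V(Q)$ be the supremum in (1). A feasible policy is *$\delta$-optimal* if $\min_ir_i(T)\ge V(Q)-\delta$. We study $M(Q,\delta)$, the least number of sessions of a $\delta$-optimal policy.

Define the work done, the recharge missed, the scaled charge and the recovery rate by

$$U_i(t)=\int_0^tu_i,\quad D_i(t)=\int_0^t(1-u_i-h_i),\quad x_i=\frac{r_i}{c_1},\quad\theta_i=\frac{k(b_i-r_i)}{c_1}.$$

A bar denotes the average over $i$. Each $D_i$ is nondecreasing, and $\dot D_i=1-u_i$ on $S_i$. By (2), $\theta_i\ge0$, all states are Lipschitz uniformly over policies, and

$$\dot x_i=\theta_i-u_i.\tag{4}$$

Solving (2) from time $t$ gives

$$r_i(T)=\alpha_+r_i(t)+\alpha_-b_i(t)+\int_t^T\big[g_2(T-s)(1-\dot D_i)-g_1(T-s)u_i\big]ds\tag{5}$$

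where $\alpha_\pm=\frac12(1\pm e^{-2k(T-t)})$ and

$$g_1(\tau)=\tfrac12\big[c_1+c_2+(c_1-c_2)e^{-2k\tau}\big],\qquad g_2(\tau)=\tfrac12c_2(1-e^{-2k\tau}).$$

Formula (5) also holds with any other final time in place of $T$.

Let $(r^\circ,b^\circ)$ be the response of one battery to $u=1/N$, $h=1-1/N$. Then

$$\dot r^\circ(t)=-\frac a2-\frac{c_1+(N-1)c_2}{2N}e^{-2kt}\in\Big[-\frac{c_1}N,-\frac a2\Big].\tag{6}$$

The threshold $t_c$ is the zero of $r^\circ$. For $N=2$ it is the threshold of [1, eq. (57)]. Put $\theta_c=kb^\circ(t_c)/c_1$. By (6), $0<\theta_c<1/N$. For $t\ge t_c$, let

$$\theta(t)=\theta_\infty+(\theta_c-\theta_\infty)e^{-\gamma(t-t_c)},\qquad\theta_\infty=\frac{c_2}{c_1+c_2},\qquad\gamma=k\Big(1+\frac{c_2}{c_1}\Big).\tag{7}$$

By A2, $0<\theta(t)<1/N$. Set $Q_{\max}=t_c+N\int_{t_c}^T\theta\,dt$.

For $Q<Q_{\max}$, we compare every policy with a *reference battery* that ignores the constraint $uh=0$. It uses $u^*=1/N$ up to $t_c$ and $u^*=\theta(t)$ afterwards. It stops discharging at the time $t_e<T$ when it has done work $Q/N$. Throughout, $h^*=1-u^*$, and stars denote its variables. If $Q\le t_c$, then $t_e=Q$. If $Q>t_c$, substitution in (2) shows that $r^*=0$ and $\theta^*=\theta$ on $[t_c,t_e]$.

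The letter $C$ and the $O(\cdot)$ notation denote positive constants that depend only on the model, on $N$ and $T$, and, when $Q>t_c$, on $Q$.

## III. Properties of Near-Optimal Controls

Let

$$\Delta_i=U^*-U_i,\qquad E_i=c_1\Delta_i-(r_i-r^*),\qquad\kappa=k(1-c_2/c_1).$$

From (2), $r_i+b_i-r^*-b^*=(c_1+c_2)\Delta_i-c_2D_i$. Hence $\dot E_i=c_1(\theta^*-\theta_i)$ can be written in two ways:

$$\dot E_i=-2kE_i+k(c_1-c_2)\Delta_i+kc_2D_i\tag{8}$$

$$\dot E_i=-\gamma E_i+\kappa(r_i-r^*)+kc_2D_i.\tag{9}$$

For $Q>t_c$, we define the weight

$$m(t)=\kappa\,e^{-2k(T-t_e)-\gamma(t_e-t)}.\tag{10}$$

*Lemma 1:* Every feasible policy satisfies $\bar\Delta\ge0$ and

$$r^*(T)-\bar r(T)=k\int_0^Te^{-2k(T-t)}\big[(c_1-c_2)\bar\Delta+c_2\bar D\big]dt.\tag{11}$$

In particular, $V(Q)\le r^*(T)$. If $Q>t_c$, then also

$$r^*(T)-\bar r(T)\ge\int_{t_c}^{t_e}m\,\bar r\,dt.\tag{12}$$

*Proof:* On $[0,\min(Q,t_c)]$, we have $\bar\Delta=t/N-\bar U\ge0$, so $\bar E\ge0$ by (8). On $[t_c,t_e]$, we have $r^*=0$, and (9) gives

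$$\bar E(t)\ge\kappa\int_{t_c}^te^{-\gamma(t-s)}\bar r(s)\,ds.$$

Thus $c_1\bar\Delta=\bar E+\bar r\ge0$ there. On $[t_e,T]$, we have $\bar\Delta=Q/N-\bar U\ge0$.

Since $\bar\Delta(T)=0$, the left side of (11) equals $\bar E(T)$, and (11) follows from (8). Equation (8) also shows that $e^{2kt}\bar E(t)$ is nondecreasing. Together with the bound on $\bar E(t_e)$, this gives (12). ∎

The next lemma is where the max–min objective enters. Nearly equal residual energies force nearly equal recovery rates.

*Lemma 2:* If a feasible policy has $\min_ir_i(T)\ge r^*(T)-\delta$ with $0\le\delta\le1$, then $D_i(t_e)\le C\delta$, $|\bar r-r^*|\le C\sqrt\delta$ on $[0,T]$, and

$$|\theta_i(t_e)-\theta^*(t_e)|\le C\big(|r_i(t_e)-r^*(t_e)|+\sqrt\delta\big).$$

*Proof:* The quantity in (11) is at most $\delta$. Since $D_i$ is nondecreasing and $t_e<T$, the first bound follows.

Next, $\bar\Delta$ is nonnegative and Lipschitz, with $\bar\Delta(0)=0$ and $\int\bar\Delta\le C\delta$. Hence $\bar\Delta\le C\sqrt\delta$. Since $0\le\bar E\le C\delta$, the second bound follows.

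For the third, note three facts:

- $|r_i(T)-r^*(T)|\le N\delta$, because $\bar r(T)\le r^*(T)$.
- The work done after $t_e$ is $N\bar\Delta(t_e)\le C\sqrt\delta$.
- $\int_0^Tg_2(T-s)\dot D_i\,ds=kc_2\int_0^Te^{-2k(T-s)}D_i\,ds\le N\delta$, by (11).

Subtracting (5) for the reference battery from (5) for battery $i$, at $t=t_e$, gives

$$\alpha_+(r_i-r^*)(t_e)+\alpha_-(b_i-b^*)(t_e)=O(\sqrt\delta).$$

Since $\alpha_-\ge1/C$, the third bound follows. ∎

Our constructions need two more lemmas. They use $u_i\in\{0,1\}$ and $h_i=1-u_i$, so that $D_i=0$. A *full-rate schedule* is one in which exactly one battery discharges at a time. For such a schedule, we put $v_i=u_i-1/N$.

*Lemma 3:* Suppose $r_i(t)\ge0$ and $\theta_i(t)\ge\theta_0>0$ for all $i$, at some $t<T$. For all sufficiently small $\eta$, any workloads $\eta_i\in[0,\eta]$ can be delivered by the respective batteries, with $N$ sessions, within time $(2/\theta_0+N)\eta$.

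*Proof:* Recharge all batteries for time $2\eta/\theta_0$. Meanwhile $\theta_i\ge\theta_0/2$, so (4) gives $x_i\ge\eta$. Now discharge them in turn, using $\dot x_i\ge-u_i$. ∎

*Lemma 4:* On every interval $I$, there is a full-rate schedule with $2N-1$ sessions such that

$$\int_Iv_i\,dt=\int_Ie^{2kt}v_i\,dt=0\quad\text{for all }i.$$

Moreover, any sufficiently small values of these moments, with both sums over $i$ equal to zero, are attained by such a schedule.

*Proof:* The mean of $e^{2kt}$ over an interval of fixed length increases with the position of the interval. Hence every interval contains in its interior a subinterval of any given smaller length with the same mean.

Starting from $I_N=I$, choose strictly nested intervals $I_1\subset\dots\subset I_N$ with $|I_l|=l|I|/N$ and equal means. Let battery $l$ discharge on $I_l\setminus I_{l-1}$, where $I_0=\emptyset$. This proves the first claim.

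The map from the endpoints of $I_l$ to $(|I_l|,\int_{I_l}e^{2kt}dt)$ has a nonzero Jacobian. The inverse function theorem gives the second claim. ∎

## IV. Optimal Number of Sessions

### A. The Case $Q\le t_c$

Since $\theta_c<1/N$, there is a unique $\mu>1$ such that

$$1+\mu+\dots+\mu^{N-1}=1/\theta_c.\tag{13}$$

*Theorem 1:* Assume A1–A3, $t_c/2\le Q\le t_c$ and $0\le\delta\le1$. Then $V(Q)=r^*(T)$, an optimal policy exists, and

$$M(Q,\delta)=\log_\mu\frac1{t_c-Q+\sqrt\delta}+O(1)\tag{14}$$

uniformly in $Q$ and $\delta$. In particular, every optimal policy for $Q=t_c$ has infinitely many sessions.

*Proof:* Write $s=t_c-t$, $\varepsilon=t_c-Q$ and $\sigma=\varepsilon+\sqrt\delta$.

*1) A schedule near $t_c$:* Let $\chi_i(\xi)=1$ when $\mu^n\le\xi<\mu^{n+1}$ for an integer $n\equiv i\pmod N$, and let $\chi_i(\xi)=0$ otherwise. Put $X_i(\xi)=\int_0^\xi(\chi_i-\theta_c)$.

The local minima of $X_i$ occur at $\xi=\mu^n$ with $n\equiv i$. By (13), their values are

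$$\mu^n\Big[\frac{\mu-1}{\mu^N-1}-\theta_c\Big]=0.$$

Thus $X_i\ge0$. Since $X_i(\mu^N\xi)=\mu^NX_i(\xi)$ and $X_i\not\equiv0$, we also have $\int_0^\xi X_i\ge\xi^2/C$.

Let $L$ be a large constant. For $0<\xi\le1/(4L)$, set $s=\xi-L\xi^2$ and $u_i(t_c-s)=\chi_i(\xi)$. Integration by parts gives

$$\int_{t_c-s}^{t_c}u_i\,dt-\theta_cs=(1-2L\xi)X_i(\xi)+2L\int_0^\xi X_i\ge\frac{2L}Cs^2.\tag{15}$$

We will use this schedule on $[t_1,Q]$, where $s_1=t_c-t_1$ is a small constant chosen after $L$. Assume for now that $Q>t_1$. The schedule has at most $\log_\mu(1/\varepsilon)+C$ sessions there.

The deviations $y_i=r_i-r^\circ$ and $z_i=b_i-b^\circ$ obey

$$\dot y_i=-c_1v_i+k(z_i-y_i),\qquad\dot z_i=-c_2v_i-k(z_i-y_i).\tag{16}$$

Prescribe the terminal values

$$y_i(Q)=c_1\int_Q^{t_c}v_i\,dt,\qquad z_i(Q)=-\frac{\alpha_+}{\alpha_-}y_i(Q),$$

where the integral uses the schedule just defined and $\alpha_\pm$ are evaluated at $t=Q$. If all batteries recharge after $Q$, then (5) gives $r_i(T)=r^*(T)$ for all $i$.

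Solving (16) backward gives $|y_i|+|z_i|\le Cs$. Hence $y_i=c_1\int_t^{t_c}v_i+O(s^2)$, with constants independent of $L$. Also, $r^\circ=c_1(1/N-\theta_c)s+O(s^2)$. By (15), a large enough $L$ ensures $r_i\ge s^2$ on $[t_1,Q]$.

*2) Reaching that schedule:* Continue (16) backward from $t_1$ with $v_i=0$, and call the result $(\hat y_i,\hat z_i)$. These functions and their derivatives are $O(s_1)$, and their sums over $i$ vanish. By (6), for small $s_1$,

$$r^\circ(t)+\hat y_i(t)\ge s_1^2+(a/2-Cs_1)(t_1-t)\ge s_1^2,\qquad0\le t\le t_1.$$

Let $t_0=\min(t_c/2,r_0/c_1)$. No schedule can violate $r_i\ge0$ on $[0,t_0]$. Starting from zero deviations, (16) gives

$$(y_i+z_i)(t_0)=-(c_1+c_2)\int_0^{t_0}v_i,\qquad(z_i-y_i)(t_0)=(c_1-c_2)\int_0^{t_0}e^{2k(t-t_0)}v_i.$$

For small $s_1$, Lemma 4 therefore steers the deviations to $(\hat y_i,\hat z_i)(t_0)$.

Cut $[t_0,t_1]$ into a bounded number of blocks of length at most $s_1^2/c_1$, and use the zero-moment schedule of Lemma 4 on each. The deviations equal $(\hat y_i,\hat z_i)$ at the ends of the blocks. Inside a block, $|y_i-\hat y_i|\le s_1^2$, because $0<g_1\le c_1$. Hence the policy is feasible.

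If $Q\le t_1$, zero-moment blocks of length at most $r^\circ(t_1)/c_1$ suffice on all of $[0,Q]$. In either case, $V(Q)=r^*(T)$ is attained with at most $\log_\mu(1/\varepsilon)+C$ sessions, and $y_i(Q),z_i(Q)=O(\varepsilon)$.

*3) Using the tolerance:* Let $\eta$ be a small constant multiple of $\sqrt\delta$. If $\varepsilon\ge\eta$, the policy above gives the upper bound in (14).

Otherwise, use that policy for the workload $Q'=t_c-\eta$. Then deliver $(Q-Q')/N$ from each battery by Lemma 3. Relative to the reference battery, work $O(\eta)$ is displaced by time $O(\eta)$. By (5), the loss is $O(\eta^2)$, which is at most $\delta$. This proves the upper bound.

*4) Lower bound:* Consider a $\delta$-optimal policy with $M<\infty$ sessions. Suppose first that $\sigma>0$.

By Lemma 2 and (6), $0\le r_i(Q)\le N\bar r(Q)\le C\sigma$. The same lemma then gives $|\theta_i(Q)-\theta_c|\le C\sigma$. For a large constant $A\ge1$, put $t'=t_c-A\sigma\le Q$. We may assume $t'>0$, since otherwise the bound is trivial. On $[0,t']$,

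$$s/C\le\sum_ix_i\le Cs,\qquad|\theta_i-\theta_c|\le Cs.\tag{17}$$

We first split $[0,t']$ into at most $M+1$ intervals, each with a *leader* $i$ such that $\sum_{l\ne i}u_l\le\dot D_i$ on it. From the current endpoint, wait until some session is in progress and continue to the end of that session. Its battery is the leader. Nobody discharges during the wait, and during the session $\sum_{l\ne i}u_l\le1-u_i=\dot D_i$. Each session is used at most once, and one idle interval may remain.

Define the potential

$$\Phi(x)=\min_\omega\sum_l\omega_lx_l,$$

where $\omega$ ranges over the permutations of $(1,\mu,\dots,\mu^{N-1})$.

Consider an interval $[\tau,\tau']$ with leader $i$, and let $\omega$ attain $\Phi(x(\tau'))$. Form $\tilde\omega$ by giving the leader weight $1$ and multiplying by $\mu$ every weight smaller than $\omega_i$. This is again a permutation, and $\tilde\omega\le\mu\omega$. Thus $\Psi=\sum_l\tilde\omega_lx_l$ satisfies

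$$\Psi(\tau)\ge\Phi(x(\tau)),\qquad\Psi(\tau')\le\mu\,\Phi(x(\tau')).$$

By (13), $\theta_c\sum_l\tilde\omega_l=1$. Using (4) and (17),

$$\dot\Psi\ge(1-Cs)-(1+\mu^{N-1}\dot D_i).$$

Since $\Psi\ge s/C$ and $s\ge\sigma$, we get $\frac d{dt}\log\Psi\ge-C-C\dot D_i/\sigma$.

Now integrate and sum over the intervals, using $D_i(Q)\le C\delta\le C\sigma^2$. The result is

$$\log\Phi(x(t'))\ge\log\Phi(x(0))-(M+1)\log\mu-C.$$

Since $\Phi(x(t'))\le C\sigma$, we obtain $M\ge\log_\mu(1/\sigma)-C$. If $\sigma=0$, apply this bound with arbitrarily small $\delta>0$ to rule out every finite $M$. ∎

*Remark 1:* According to [1], chattering can be avoided when $Q\le t_c$. In our setting this holds for $Q<t_c$, at the price (14), but fails at $Q=t_c$. There, the best policy with $M$ sessions loses $\Theta(\mu^{-2M})$.

### B. The Case $Q>t_c$

With $\theta$ and $m$ given by (7) and (10), let

$$f=\sqrt{m\,\theta(1-\theta)},\qquad F=\int_{t_c}^{t_e}f\,dt,\qquad K=\tfrac12Nc_1F^2.\tag{18}$$

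*Theorem 2:* Assume A1–A3 and fix $t_c<Q<Q_{\max}$. Then $V(Q)=r^*(T)$, but no measurable policy attains it. Moreover,

$$\lim_{\delta\downarrow0}\delta\,M(Q,\delta)=K.$$

*Proof:* *1) Upper bound:* Let $n$ be large. Use the policy of Theorem 1 for the workload $t_c-n^{-2}$, and then recharge until $t_c$. This takes $O(\log n)$ sessions. At time $t_c$, the quantities $r_i$ and $b_i-b^*$ are $O(n^{-2})$, and hence so are $\Delta_i$ and $E_i$.

Choose $t_c=\tau_0<\dots<\tau_n=t_e$ so that $f$ has integral $F/n$ over each $[\tau_{l-1},\tau_l]$. The lengths of these intervals are

$$p_l=\frac F{nf(\tau_l)}+O(n^{-2}).$$

Divide each interval into $N$ equal slots, one per battery. The $l$th slot of battery $i$ ends at $t_{i,l}=\tau_{l-1}+ip_l/N$. Put $t_{i,0}=t_c$. The cycle $[t_{i,l-1},t_{i,l}]$ has length $p_l+O(n^{-2})$ for $l\ge2$, and length $ip_1/N$ for $l=1$.

Battery $i$ will discharge during a final portion of each of its slots, chosen so that $r_i(t_{i,l})=0$. Suppose this has been done for the earlier cycles. Whatever portion is chosen next, $|r_i|\le C/n$ from $t_c$ through the current cycle. The constant is independent of $l$, because $r_i$ is Lipschitz and is $O(n^{-2})$ at the start of each cycle.

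By (9), $E_i$ and $\dot E_i$ are $O(1/n)$. Thus $\theta_i=\theta(\tau_l)+O(1/n)$ on the cycle. A session of length $\ell$ then gives

$$x_i(t_{i,l})=\theta(\tau_l)(t_{i,l}-t_{i,l-1})-\ell+O(n^{-2}).$$

This is positive for $\ell=0$. It is negative for $\ell=p_l/N$, because $\max\theta<1/N$. By continuity, the required $\ell$ exists. During the cycle, $x_i$ rises and then falls to zero, so it is nonnegative.

For $l\ge2$, the area under $x_i$ over the cycle is $\frac12\theta(1-\theta)p_l^2+O(n^{-3})$. The first cycle and the remainder $[t_{i,n},t_e]$ have area $O(n^{-2})$. Therefore, by (9),

$$e^{-2k(T-t_e)}E_i(t_e)=\int_{t_c}^{t_e}m\,r_i\,dt+O(n^{-2})=\frac{c_1F^2}{2n}+O(n^{-2}).$$

In particular, $\Delta_i(t_e)=(E_i+r_i)(t_e)/c_1$ lies in $(0,C/n]$. Deliver exactly this work from battery $i$ by Lemma 3. Then $\Delta_i(T)=0$, and (8) gives

$$r^*(T)-r_i(T)=E_i(T)=\frac{c_1F^2}{2n}+O(n^{-2})\quad\text{for every }i.$$

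The policy has $Nn+O(\log n)$ sessions. Thus $V(Q)=r^*(T)$ and $M(Q,\delta)\le K/\delta+O(\log(1/\delta))$.

*2) Shape of near-optimal policies:* Below, $o(1)$ is uniform over $\delta$-optimal policies as $\delta\to0$. By Lemma 2, $0\le r_i\le N\bar r=o(1)$ on $[t_c,t_e]$. The same lemma gives $D_i(t_e)\le C\delta$ and $\theta_i(t_e)-\theta(t_e)=o(1)$.

Since $\dot E_i=c_1(\theta-\theta_i)$, equation (9) yields $E_i(t_e)=o(1)$. Solving (9) backward gives $E_i=o(1)$ on the whole interval. Hence

$$\theta_i=\theta+o(1)\quad\text{uniformly on }[t_c,t_e].\tag{19}$$

For $\delta=0$, all these errors vanish. Then (4) forces $u_i=\theta\in(0,1)$ almost everywhere on $[t_c,t_e]$, while $D_i(t_e)=0$ forces $h_i=1-\theta$. This contradicts $u_ih_i=0$, so no optimal policy exists.

*3) Lower bound:* Fix a partition of $[t_c,t_e]$ into $\nu$ intervals of equal length $\ell$. On one of them, $I$, let $\theta_-$ and $\theta_+$ be the extremes of $\theta$, and let $m_I$ be the minimum of $m$. Let $n_{i,I}$ count the components of $S_i$ in the interior of $I$.

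On a rest interval starting at $\tau$, (4) and (19) give

$$x_i(t)\ge(\theta_--o(1))(t-\tau).$$

On a session ending at $\tau$, they give

$$x_i(t)\ge(1-\theta_+-o(1))(\tau-t)-\big(D_i(\tau)-D_i(t)\big).$$

Since $x_i=o(1)$, the second inequality shows that all sessions have length $o(1)$. Its last term therefore integrates to $o(\delta)$ in total.

The total session time in $I$ is $\int_Iu_i+O(\delta)=\int_I\theta+o(1)$. It is thus at least $\ell\theta_--o(1)$, and the total rest time is at least $\ell(1-\theta_+)-o(1)$. There are at most $n_{i,I}+1$ intervals of each kind. Integrating the two inequalities and applying Cauchy–Schwarz gives

$$\int_Ix_i\,dt+o(\delta)\ge\frac{\ell^2\vartheta_I-o(1)}{2(n_{i,I}+1)},\qquad\vartheta_I=\theta_-(1-\theta_+)^2+(1-\theta_+)\theta_-^2.$$

By (12), $N\delta\ge c_1\sum_{i,I}m_I\int_Ix_i$. For a policy with $M$ sessions, $\sum_{i,I}(n_{i,I}+1)\le M+2N\nu$. A second use of Cauchy–Schwarz yields

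$$(1+o(1))\,N\delta\,(M+2N\nu)\ge\frac{c_1}2\Big(N\sum_I\ell\sqrt{m_I\vartheta_I}\Big)^2-o(1).$$

Let $\delta\to0$ and then $\nu\to\infty$. The sum tends to $F$, so $\liminf\delta M(Q,\delta)\ge K$. ∎

*Remark 2:* Take the data of [1, Fig. 3] with the capacity bound removed: $N=2$, $r_0=100$, $c_1=30$, $c_2=10$, $k=0.05$ and $T=50$. Then $t_c\approx8.526$ and $\mu\approx4.23$. For $Q=10$, we find $t_e\approx12.25$ and $K\approx0.045$.

### C. Diffusion Models

We keep (1), (3) and A2, and replace (2) by

$$r_i=r_0-G*(c_1u_i-c_2h_i),\qquad(G*w)(t)=\int_0^tG(t-s)w(s)\,ds.\tag{20}$$

We assume that $G$ is completely monotone on $(0,\infty)$, and that $t^{-\beta}/C\le G(t)\le Ct^{-\beta}$ on $(0,T]$ for some $0<\beta<1$. The diffusion model [3], with recharging treated as a reverse current, has

$$G(t)=1+2\sum_{n\ge1}e^{-\lambda n^2t},\qquad\lambda>0,$$

for which $\beta=1/2$.

Write $c=c_1+c_2$, $q=1/(1-\beta)$ and $H(t)=\int_0^tG$. Since $G$ is a nonconstant mixture of decaying exponentials, $-G'$ is positive and decreasing. For the same reason, $|G^{(n)}(t)|\le Ct^{-n-\beta}$ on $(0,T]$ for $n=1,2$. For Lipschitz $W$ with $W(0)=0$, integration by parts gives

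$$(G*\dot W)(t)=G(t)W(t)+\int_0^t|G'(t-s)|\big(W(t)-W(s)\big)ds.\tag{21}$$

We use two published results.

- **R1)** If $G$ is completely monotone, locally integrable and unbounded at $0$, there is a completely monotone, locally integrable $P$ with $P*G=1$ on $(0,\infty)$ [16, Ch. 5, Sec. 5].
- **R2)** Given $d$ nonatomic probability measures on an interval, it can be cut into at most $d(N-1)+1$ subintervals that can be distributed among $N$ parties, each receiving $1/N$ of every measure [15].

The threshold is now defined by $aH(t_c)=r_0$, and we again assume $t_c<T$. Let $J=aP*(G\mathbf 1_{[0,t_c]})$. By R1, $0\le J\le a$, $J=a$ on $(0,t_c]$, and $(G*J)(t)=aH(\min(t,t_c))$.

The reference battery uses $u^*=(c_2+J)/c\le1/N$ until the time $t_e$ at which it has done work $Q/N$. Again $h^*=1-u^*$, so

$$r^*(t)=r_0-aH(\min(t,t_c))\quad\text{on }[0,t_e].$$

We set $Q_{\max}=\frac Nc\int_0^T(c_2+J)$ and define $U_i,D_i,\Delta_i$ as before.

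*Lemma 5:* Let $\rho=\rho_0-G*w$, where $\rho_0\ge0$ is constant and $w$ is bounded. If $\rho\ge0$ on $[0,\tau]$, then

$$\rho(t)\ge-\int_\tau^tG(t-s)w(s)\,ds\quad\text{for }t\ge\tau.$$

*Proof:* By linearity, it suffices to show that $\rho\ge0$ when $w=0$ after $\tau$. Convolving with $P$ gives, for $t\ge\tau$,

$$Y(t):=\int_\tau^tP(t-s)\rho(s)\,ds=\rho_0\int_0^tP-\int_0^\tau P(t-s)\rho(s)\,ds-\int_0^\tau w.$$

Since $P$ is nonnegative and nonincreasing, $Y$ is nondecreasing. Also, $Y(\tau)=0$. Convolving with $G$ shows that $\int_\tau^t\rho=\int_0^{t-\tau}G(s)Y(t-s)\,ds$ is nondecreasing in $t$. Hence the continuous function $\rho$ is nonnegative. ∎

*Lemma 6:* Under (20), with $Q<Q_{\max}$, every feasible policy satisfies $\bar\Delta\ge0$ and

$$\int_0^T\bar\Delta\,dt+\bar D(T)\le C\big(r^*(T)-\bar r(T)\big).$$

*Proof:* We have

$$\bar r-r^*=G*(c\dot{\bar\Delta}-c_2\dot{\bar D}).\tag{22}$$

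As in Lemma 1, $\bar\Delta\ge0$ outside $(t_c,t_e)$. At a negative minimum of $\bar\Delta$ inside this interval, (21) and (22) would give $\bar r<r^*=0$, which is infeasible. Thus $\bar\Delta\ge0$.

Since $\bar\Delta(T)=0$, the same two equations give

$$r^*(T)-\bar r(T)=\int_0^T\big[c|G'(T-s)|\bar\Delta+c_2G(T-s)\dot{\bar D}\big]ds.$$

Both $|G'|$ and $G$ are bounded below on $(0,T]$, which completes the proof. ∎

*Theorem 3:* Consider (1), (3) and (20) under the assumptions of this subsection.

1. For $t_c/2\le Q<t_c$, an optimal policy exists and $M(Q,0)=\Theta\big((t_c-Q)^{-\beta/(1-\beta)}\big)$.
2. For fixed $t_c<Q<Q_{\max}$, $M(Q,\delta)=\Theta\big(\delta^{-1/(1-\beta)}\big)$ as $\delta\downarrow0$.

*Proof:* *1) Upper bound below the threshold:* Since $H$ is concave,

$$(t_c-t)/C\le r^*(t)\le C(t_c-t)\quad\text{on }[0,Q].\tag{23}$$

Fix a small $\eta>0$. Let $\tau_0=0$ and

$$\tau_{n+1}=\min\{Q,\ \tau_n+\eta^q(t_c-\tau_n)^q\}.$$

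We take $\eta$ so small that every step is at most $(t_c-\tau_n)/2$.

On each block $[\tau_n,\tau_{n+1}]$, apply R2 to the measures with densities proportional to $1$, $G(Q-s)$ and $G(T-s)$. This gives a full-rate schedule with at most $3N-2$ sessions, for which each $v_i$ is orthogonal to all three densities. After $Q$, recharge every battery. Then $r_i=r^*-c\,G*v_i$ on $[0,Q]$, and $r_i(T)=r^*(T)$.

To check feasibility, let $t\in[\tau_n,\tau_{n+1}]$ and $\sigma=t_c-t$. The current block contributes at most $H((2\eta\sigma)^q)\le C\eta\sigma$ to $|(G*v_i)(t)|$. By orthogonality, the earlier blocks contribute

$$\int_0^{\tau_n}\big[G(t-s)-G(Q-s)\big]v_i(s)\,ds.\tag{24}$$

The function $W(s)=\int_0^sv_i$ vanishes at the ends of the blocks. With $\xi=t-s$, we therefore have, for $s<\tau_n$,

$$|W(s)|\le\min\{\xi,\ (4\eta\max(\sigma,\xi))^q\}.$$

The derivative bounds on $G$ give

$$|G'(t-s)-G'(Q-s)|\le C\xi^{-1-\beta}\min(1,\sigma/\xi).$$

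Integration by parts bounds the absolute value of (24) by

$$C\int_0^\sigma\min\{\xi,(4\eta\sigma)^q\}\,\xi^{-1-\beta}d\xi+C\eta^q\sigma\int_0^T\xi^{q-2-\beta}d\xi\le C\eta\sigma.$$

The last integral is finite because $q-1-\beta=\beta^2/(1-\beta)>0$. By (23), a small constant $\eta$ ensures $r_i\ge0$ on $[0,Q]$. Lemma 5 extends this to $[0,T]$, and Lemma 6 shows that the policy is optimal.

The number of blocks is at most $1+\eta^{-q}\Lambda$, where

$$\Lambda=\int_0^Q(t_c-t)^{-q}dt=\Theta\big((t_c-Q)^{-\beta/(1-\beta)}\big).$$

*2) Lower bound below the threshold:* By Lemma 6, an optimal policy has $\bar\Delta=\bar D=0$. Its sessions thus form a full-rate schedule on $[0,Q]$, and $\bar r=r^*$.

During any session $[\tau,\tau']$, some other battery $l$ recharges at full rate. Lemma 5 and (23) give

$$c_2H(\tau'-\tau)\le r_l(\tau')\le Nr^*(\tau')\le C(t_c-\tau').$$

Hence $\tau'-\tau\le C(t_c-\tau')^q$. Each session contributes at most $C$ to the integral $\Lambda$, so there are at least $\Lambda/C$ sessions.

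*3) Upper bound above the threshold:* For small $\eta>0$, let $\tilde u=(1-\eta)u^*$ on $[0,t_e]$. Then let $\tilde u=c_2/c$ until the total work is $Q/N$, and $\tilde u=0$ afterwards. Let $\tilde r$ be the response to $(\tilde u,1-\tilde u)$.

On $[0,t_e]$, we have $\tilde r=(1-\eta)r^*+\eta(r_0+c_2H)\ge\eta r_0$. The net current after $t_e$ is nonpositive. Lemma 5, applied to $\tilde r-\eta r_0$, therefore gives $\tilde r\ge\eta r_0$ on $[0,T]$. Also, $|\tilde r(T)-r^*(T)|\le C\eta$.

Cut $[0,T]$ into blocks of length at most $p$. In each block, give every battery one session whose length is the integral of $\tilde u$ over the block. These sessions fit without overlap because $\tilde u\le1/N$.

The function $W(t)=\int_0^t(u_i-\tilde u)$ satisfies $|W|\le p$ and $|\dot W|\le1$. By (21), $|r_i-\tilde r|\le Cp^{1-\beta}$. Taking $p$ to be a small constant multiple of $\eta^q$ gives a feasible policy with loss $O(\eta)$ and $O(\eta^{-q})$ sessions. In particular, $V(Q)=r^*(T)$.

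*4) Lower bound above the threshold:* Consider a $\delta$-optimal policy with $M$ sessions, and let $I=[t_c,(t_c+t_e)/2]$. By Lemma 6, $\bar D(T)\le C\delta$ and $\int_0^TG*\bar\Delta\le C\delta$. Choose $t_1\in[(t_c+t_e)/2,t_e]$ with $(G*\bar\Delta)(t_1)\le C\delta$. Integrating (22) over $[t_c,t_1]$, where $r^*=0$, gives

$$\int_I\bar r\,dt\le c\,(G*\bar\Delta)(t_1)+c_2H(T)\bar D(T)\le C\delta.\tag{25}$$

The total session time of all batteries in $I$ is at most $|I|+C\delta$. For small $\delta$, their total rest time in $I$ is thus at least $|I|/2$. It consists of at most $M+N$ intervals, with lengths $\ell_1,\ell_2,\dots$

On a rest interval of battery $i$ starting at $\tau$, Lemma 5 gives

$$r_i(t)\ge c_2H(t-\tau)-c_2(G*\dot D_i)(t).$$

The last term integrates to at most $C\delta$ over $[0,T]$. Together with (25) and convexity, this yields

$$C\delta\ge\sum_n\ell_n^{2-\beta}\ge(|I|/2)^{2-\beta}(M+N)^{-(1-\beta)}.$$

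Hence $M\ge\delta^{-q}/C-N$. ∎

*Remark 3:* Slow switching is costly because of the recovery effect itself. A battery that rests for a short time $\tau$ regains available charge of order $\tau$ under the KBM, but of order $\tau^{1-\beta}$ under (20). A near-optimal policy has almost no available charge to spare from $t_c$ to $t_e$, so every rest must be short.

## V. Conclusion

We determined the number of discharge sessions required in the multibattery problem of [1], for identical, equally charged batteries under A1–A3. For the KBM, the number is logarithmic in the distance to the threshold, and is found up to an additive constant for every $N$. Above the threshold it is asymptotic to $K/\delta$. For diffusion and other power-law models, we obtained matching polynomial bounds in both regimes. The two kinds of model have optimal solutions of the same form, yet very different switching costs.

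The leading constants in Theorem 3 remain open. We have also not treated unequal initial charges, nonidentical batteries or an active capacity bound.
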